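# The smallest detectable break in an intraday volatility pattern when prices jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a break in the shape of the intraday volatility pattern, based on $K$ noise-free returns on each of $N$ days. Prices may have arbitrary adapted jumps, subject to a bound $\lambda$ on their activity of order $r\in[0,2)$. We show that, as $K\to\infty$, there is a sharp threshold $8\lambda K^{r/2-1}/\kappa_r$ for the size of a break with a fixed continuous direction. The constant $\kappa_r$ solves a transport problem and is explicit for $r\le1$. Below the threshold, a model with a break and a model without one generate exactly the same distribution of the data, for every $N$. Above it, a test is consistent given enough days, also under stationary, Hölder continuous intraday stochastic volatility with leverage. If the random volatility factor is constant within each day, we obtain matching necessary and sufficient conditions for detection, except at the threshold itself. In that model, for $r\le 1$ and a mid-sample break of known direction, we also find the exact limiting minimax risk when sampling error and jumps are of the same order.

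MSC 2020 subject classifications: 62G10, 62M07, 62G35.

Keywords and phrases: Change point, Intraday volatility, Itô semimartingale, Jumps, Optimal transport.

## 1 Introduction

Suppose the price of an asset is recorded at $K+1$ equidistant times on each of $N$ trading days. Let $R_i(t)$, $t\in[0,1]$, be the cumulative log return on day $i$. Kokoszka, Kutta, Mohammadi, Wang and Wang [14] use the model

$$R_i(t)=e^{g_i}\int_0^t\sigma_i(u)\,dW_i(u)\tag{1.1}$$

and test whether the deterministic pattern $\sigma_i$ changes with $i$. Their shape test ignores the daily levels $g_i$ and detects a change of size $a$ if

$$a\sqrt{NK}\to\infty\qquad\text{and}\qquad aK\to\infty.\tag{1.2}$$

The first condition is what one expects from $NK$ observations. The second enters their proof through a bound on a bias.

Model (1.1) has neither jumps nor drift. A rejection says something about volatility only if these components cannot account for it. *We determine how large a break must be before it can be attributed to volatility.*

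We add to (1.1) a process whose jumps, in units of the current volatility, have $r$th powers that accumulate at an expected rate of at most $\lambda$ per day. The jumps may depend on the price path, and their law may vary over time. The size $a$ of a break is the range of $\log(\sigma_{(2)}/\sigma_{(1)})$, where $\sigma_{(1)}$ and $\sigma_{(2)}$ are the patterns before and after it. The critical size is

$$a^*=\frac{8\lambda}{\kappa_r}\,K^{r/2-1},\tag{1.3}$$

with $\kappa_r$ defined in Section 2. Two cases deserve mention:

$$a^*=4\sqrt{2\pi e}\,\frac{\lambda}{K}\quad(r=0),\qquad a^*=4\sqrt{2\pi}\,\frac{\lambda}{\sqrt K}\quad(r=1).$$

In the first, $\lambda$ bounds the expected number of jumps per day. The second includes continuous prices with a drift.

Below $a^*$, a break can be imitated exactly, so additional days are of no use (Theorem 4.1). Above $a^*$, it is detected given enough days, even if volatility also has a stationary, possibly rough, intraday component with leverage (Theorem 4.2). In particular, in model (1.1) with finitely many jumps, a break is detectable for every $\lambda$ *if and only if* both conditions (1.2) hold (Corollary 4.1). For $r\le1$, the transition between the two conditions takes place at $N\asymp K^{1-r}$. Theorem 4.3 gives the exact minimax risk there, for a mid-sample break of known direction.

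**Related research on intraday volatility patterns.** Christensen, Hounyo and Podolskij [8] test whether the random factor in (1.1) is constant within the day. Andersen, Thyrsgaard and Todorov [3] test for time-varying periodicity. Andersen, Tan, Todorov and Zhang [1, 2] develop retrospective and sequential tests for volatility curves under general semimartingale dynamics. Boudt, Croux and Laurent [6] propose estimators of the pattern that resist jumps. To our knowledge, this literature contains no lower bound for detection in the presence of jumps.

**Lower bounds for Itô semimartingales.** The closest result is that of Jacod and Reiß [13], for the integrated volatility of one path. Their lower bound is $K^{-1/2}$ for $r\le1$ and $(K\log K)^{r/2-1}$ for $r>1$, and they attain it for Lévy processes. Liu [15] shows that the time regularity of the jump compensator affects the rates for volatility of volatility and leverage. For $r<1$, the threshold (1.3) is smaller than $K^{-1/2}$, so it cannot be seen on a single day. For $r>1$, it exceeds the Lévy rate by a logarithmic factor.

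**Origins of the methods.** That jump processes can have Gaussian marginals is known from Hamza and Klebaner [10]. Testing between neighborhoods of distributions, and the clipped scores that result, go back to Huber [11, 12] and Rieder [17]. Our statistic is a one-step M-estimator in the sense of Bickel [5], with a score chosen to minimize worst-case bias, as in Hampel [9]. We also draw on transport with concave cost [16] and on martingale transport [4].

Section 2 defines $\kappa_r$, and Section 3 states the model. The results are in Section 4 and their proofs in Appendices A and B.

## 2 Mathematical preliminaries

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and let $\varphi_v$ denote the $N(0,v)$ law or its density. Put $\zeta(x)=x^2-1$, so that $\varphi''=\zeta\varphi$. We use the convention $|y|^0=\mathbb I\{y\ne0\}$. For $r\in[0,2)$ and a smooth function $\psi$, set

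$$\nabla_r\psi(x,y)=\psi(x+y)-\psi(x)-y\psi'(x)\mathbb I\{r>1\},$$

$$b^\pm(\psi)=\sup_{x,\;y\ne0}\frac{\pm\nabla_r\psi(x,y)}{|y|^r},\qquad [\psi]_r=\frac{b^+(\psi)+b^-(\psi)}2 .$$

For $0<r\le1$, $[\psi]_r$ is the Hölder seminorm, and $[\psi]_0=\sup\psi-\inf\psi$. The response of $\mathbb E\psi(e^\ell Z)$ to a small change of $\ell$ at $0$ is

$$\gamma(\psi)=\mathbb E[Z\psi'(Z)]=\int\psi\varphi''.$$

We define

$$\kappa_r=\sup\{\gamma(\psi):\psi\in C_c^\infty(\mathbb R),\ [\psi]_r\le1\}.\tag{2.1}$$

The dual objects describe how jumps move probability mass. A *flow* is a measure $\pi(dx,dy)=p(x)dx\,Q(x,dy)$, where the *source* $p\ge0$ is bounded with compact support and $Q$ is a probability kernel. We require a finite *cost* $|\pi|=\int|y|^r d\pi$. If $r>1$, we also require every $Q(x,\cdot)$ to have mean zero. The *effect* of $\pi$ is the signed measure $\mu_\pi$ given by

$$\int\psi\,d\mu_\pi=\int\{\psi(x+y)-\psi(x)\}\,\pi(dx,dy).$$

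For $r\le1$ we use the Kantorovich–Rubinstein theorem [19, Theorem 1.14]. If $\int f=0$ and $\int(1+|x|)|f|<\infty$, it states that

$$\|f\|_r:=\sup\Big\{\int\psi f:\ \psi\in C_c^\infty(\mathbb R),\ [\psi]_r\le1\Big\}\tag{2.2}$$

is the minimal cost of transporting $f_-$ to $f_+$. The restriction to $C_c^\infty$ loses nothing. Up to an additive constant, every $\psi$ with $[\psi]_r<\infty$ is an a.e. limit, dominated by $C(1+|x|)$, of $C_c^\infty$ functions with no larger seminorm. For $r>0$, clip $\psi$ between $\pm[\psi]_r(M-|x|^r)_+$ and mollify. For $r=0$, subtract one of its values, restrict to $[-M,M]$ and mollify.

**Proposition 2.1.** *Let $r\in[0,2)$.*

*(i) There is a flow $\pi_*$ with effect $\varphi''$ whose kernels have mean zero and uniformly bounded $r$th moments. Moreover, $0<\kappa_r<\infty$.*

*(ii) For every $c>\kappa_r/2$, there are flows $\pi_0,\pi_1$, each of cost at most $c$, with $\mu_{\pi_0}-\mu_{\pi_1}=\varphi''$.*

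*(iii) If $r\le1$ and $\ell(v)$ is the length of the interval $\{x>0:x\varphi(x)>v\}$, then*

$$\kappa_r=2\int_0^{\varphi(1)}\ell(v)^r\,dv .$$

*In particular, $\kappa_0=\sqrt{2/(\pi e)}$ and $\kappa_1=\sqrt{2/\pi}$.*

## 3 Statistical model and problem formulation

Let $\mathcal F_i(t)$ be the information available at time $t$ of day $i$, and let the $W_i$ be Wiener processes for this filtration. We observe $R_i(k/K)$, $1\le i\le N$, $0\le k\le K$, where

$$R_i(t)=\int_0^t\nu_i(u)\,dW_i(u)+J_i(t),\qquad \nu_i(u)=e^{g_i+V_i(u)}\sigma_i(u).\tag{3.1}$$

We call the case $V_i\equiv0$ the *basic model*. It is (1.1) with the additional term $J_i$. Write $I_k=((k-1)/K,k/K]$ and $\nu_{ik}=\nu_i((k-1)/K)$. Let $\mathbb E_{ik}$ be the conditional expectation given $\mathcal F_i((k-1)/K)$.

**Assumption 3.1.**

1. Each $g_i$ is $\mathcal F_i(0)$-measurable.
2. The $V_i$ are continuous and adapted, with $V_i(0)=0$. The sequence $(V_i,W_i)$ is strictly stationary and ergodic. For some $H>0$ and all $p\ge1$, $\mathbb E|V_i(u)-V_i(u')|^p\le C_p|u-u'|^{pH}$.
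3. If $r>1$, the martingale $t\mapsto\mathbb E[F(V_i,W_i)\mid\mathcal F_i(t)]$ has a continuous version for every bounded measurable $F$.

The levels $g_i$ need not be stationary, and $V_i$ may depend on $W_i$. Condition 3 holds when volatility is driven by Wiener processes of the filtration. Conditions 2 and 3 are automatic in the basic model.

**Assumption 3.2.** Each $J_i$ is adapted and càdlàg, with $J_i(0)=0$. It is the sum of its jumps if $r<1$, a process of finite variation if $r=1$, and a purely discontinuous local martingale if $r>1$. For all $i$ and $k$,

$$\mathbb E_{ik}\sum_{t\in I_k}|\Delta J_i(t)|^r\le\frac{\lambda}{K}\,\nu_{ik}^r .\tag{3.2}$$

For $r=1$, the sum is replaced by the total variation of $J_i$ on $I_k$.

Condition (3.2) is an averaged form of the bound

$$\int|x|^rF_{i,t}(dx)\le\lambda\nu_{ik}^r,\qquad t\in I_k,\tag{3.3}$$

on a jump compensator $dt\,F_{i,t}(dx)$. Bounds of this kind are standard, see [13]. We measure jumps relative to volatility because the daily levels are unrestricted.

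Fix a continuous function $\delta$ with $\max\delta=-\min\delta=1/2$, and fix $\theta\in(0,1/2]$. The patterns are

$$\sigma_i=\sigma_{(1)}\ \ (i\le n^*),\qquad \sigma_i=\sigma_{(2)}=\sigma_{(1)}e^{a\delta}\ \ (i>n^*),\tag{3.4}$$

where $a\in[0,1]$ and $\theta N\le n^*\le(1-\theta)N$. Centering $\delta$ is no restriction, because constants can be moved into $g_i$. The unknown $\sigma_{(1)}$ lies in a compact set $\Sigma\subset C([0,1])$ of positive functions. We assume that, for some $\sigma$, this set contains $\sigma e^{t\delta}$ for all $t\in[0,1]$. We test

$$H_0:\ \text{(3.4) holds with size }0\qquad\text{vs.}\qquad H_A:\ \text{(3.4) holds with a given size }a>0 .$$

In the basic model, the minimax risk is

$$\mathcal R=\inf_{\text{tests}}\Big\{\sup_{H_0}\mathbb P(\text{reject})+\sup_{H_A}\mathbb P(\text{accept})\Big\}.$$

The suprema run over $\sigma_{(1)}$, $n^*$, and all $(g_i)$ and $(J_i)$ allowed by the assumptions.

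Limits are taken as $K\to\infty$. The quantities $N\ge2$ and $a$ may depend on $K$ in any way, while $r$, $\lambda>0$, $\delta$, $\theta$, $\Sigma$ and the law of $(V_i,W_i)$ are fixed. We put

$$\varepsilon=\lambda K^{r/2-1},\qquad\text{so that}\qquad a^*=8\varepsilon/\kappa_r .$$

## 4 Change point tests

### 4.1 Breaks that cannot be detected

**Theorem 4.1.** *Consider the basic model, and fix $\sigma_{(1)}$ and $\eta\in(0,1)$. There is $K_0$ such that the following hold for all $K\ge K_0$, all $N$ and all $n^*$.*

*(i) If $a\le(1-\eta)a^*$, there are a model with the break (3.4) and a model with the constant pattern $\sigma_{(1)}e^{a\delta/2}$ under which the observations have the same law. Both are Itô semimartingales that satisfy Assumption 3.2. For $r=1$, both can be taken continuous, with absolutely continuous $J_i$.*

*(ii) There is $c_r>0$ such that, if $a\le c_r\varepsilon$, the law of the observations in the jump-free model (1.1), with the break (3.4) and $g_i=0$, also arises in a model with the constant pattern $\sigma_{(1)}$. In the latter model, the $J_i$ are martingales with finitely many jumps and satisfy (3.3).*

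Part (i) gives $\mathcal R=1$ below the threshold. Part (ii) shows that a barrier of the same order remains if prices must be martingales and compensators must be bounded pathwise.

The imitating jumps depend on the price path and on the sampling grid, and their law changes at $n^*$. The theorem makes no claim for jumps that are known to be exogenous, or to behave in the same way on all days. It shows that some such knowledge is needed to get below $a^*$.

### 4.2 Inference for a shape change

Choose an integer $D\ge2$ and a function $\psi\in C_c^\infty$ with $[\psi]_r=1$ and $\gamma=\gamma(\psi)>0$. Put

$$Y_{ik}=\sqrt K\{R_i(k/K)-R_i((k-1)/K)\}.$$

Let $m=\lfloor K^{2/3}\rfloor$, and form the blocks $\mathcal B_l=\{lm+1,\dots,(l+1)m\}$, $0\le l<\lfloor K/m\rfloor$. For $l\ge1$, define a pilot scale $s_{il}$ and an estimate $L_{il}$ of log volatility, up to a constant, by

$$\frac1m\sum_{k\in\mathcal B_{l-1}}\exp\Big(-\frac{Y_{ik}^2}{2s_{il}^2}\Big)=\frac1{\sqrt2},\qquad L_{il}=\log s_{il}+\frac1{\gamma m}\sum_{k\in\mathcal B_l}\psi\Big(\frac{Y_{ik}}{s_{il}}\Big).\tag{4.1}$$

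Let $u_l=(l-1)m/K$. Window $j\in\{1,\dots,D\}$ consists of the $l$ with $u_l\in[(j-1)/D,j/D)$. Write $\bar L_{ij}$ for the average of $L_{il}$ over window $j$. Let $T_{ij}$ be $\bar L_{ij}-\bar L_{i1}$, clipped to $[-K,K]$. If some pilot equation on day $i$ has no solution, put $T_{ij}=0$. Multiplying the returns of a day by a positive constant leaves $T_{ij}$ unchanged.

With $\operatorname{osc}_jx_j=\max_jx_j-\min_jx_j$, the test statistic is

$$\widehat S=\max_{\theta N\le n\le(1-\theta)N}\operatorname{osc}_j\Delta_{nj},\qquad\Delta_{nj}=\frac1{N-n}\sum_{i>n}T_{ij}-\frac1n\sum_{i\le n}T_{ij}.$$

Let $\bar\delta_j$ be the mean of $\delta$ on $[(j-1)/D,j/D]$, and put $\omega_D=\operatorname{osc}_j\bar\delta_j$. Then $\omega_D\to1$ as $D\to\infty$.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, for any $a\in[0,1]$,*

$$|\widehat S-a\,\omega_D|\le\frac{4\varepsilon}{\gamma}+o_P(a+\varepsilon)+O_P(e_{N,K}),\tag{4.2}$$

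*uniformly in $\sigma_{(1)}$, $n^*$, $(g_i)$ and $(J_i)$. Here one can take*

*(a) $e_{N,K}=(NK)^{-1/2}$ in the basic model;*

*(b) $e_{N,K}=N^{-1/2}$ if $(V_i,W_i)$ is strongly mixing, with coefficients satisfying $\sum_n\alpha_n^{1/2}<\infty$;*

*(c) $e_{N,K}=K^{-2}$ in general, provided $N\ge N_0(K)$. The number $N_0(K)$ depends on $\sigma_{(1)}$, $\psi$, $D$ and the law of the sequence $(V_i,W_i)$, but not on $(g_i)$ or $(J_i)$.*

Take $\eta>0$ and any $t_K\to\infty$. By (4.2), the rule

$$\text{reject if}\quad\widehat S>(1+\eta)\,4\varepsilon/\gamma+t_Ke_{N,K}$$

has size tending to zero. Its power tends to one if $a\omega_D\ge(1+\eta)(8\varepsilon/\gamma+t_Ke_{N,K})$. We can make $\gamma$ arbitrarily close to $\kappa_r$ and $\omega_D$ arbitrarily close to one. Given enough days, intraday stochastic volatility and leverage therefore do not raise the threshold.

**Corollary 4.1.** *In the basic model, $\mathcal R\to0$ if*

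$$a\sqrt{NK}\to\infty\qquad\text{and}\qquad\liminf a/a^*>1 .$$

*Conversely, $\mathcal R\to0$ implies $a\sqrt{NK}\to\infty$ and $\liminf a/a^*\ge1$. For $r=0$, $\mathcal R\to0$ holds for every $\lambda>0$ if and only if (1.2) holds.*

**Remark 4.1.** For $r=0$, the supremum in (2.1) is approached by smoothed versions of $-\mathbb I\{|x|\le1\}$. The optimal procedure thus counts the returns within *one* local standard deviation of zero. For five-minute returns ($K=78$) and one jump per week ($\lambda=0.2$), the asymptotic formula gives $a^*\approx0.042$.

**Remark 4.2.** Theorem 4.2 is unchanged if one adds to $J_i$ finitely many processes that satisfy Assumption 3.2 with indices $r'\le1$, $r'<r$. Each changes the bounds in Lemma B.1 by $O(K^{r'/2-1})=o(\varepsilon)$, and the jumps enter the proof only through that lemma. This covers big jumps of arbitrary size when $r>0$, and a drift bounded relative to $\nu_{ik}$ when $r>1$.

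### 4.3 Inference in the transition regime

Let $r\le1$, and suppose that $\varepsilon\sqrt{NK}\to\varepsilon_0<\infty$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\varphi)$. Define

$$\mathcal Q=\{q\in L^2(\varphi):\langle q,1\rangle=0,\ \|q\varphi\|_r\le2\varepsilon_0\},\qquad\mathcal I(x)=\min_{q\in\mathcal Q}\|x\zeta-q\|^2 .$$

The set $\mathcal Q$ is closed, convex and symmetric. The number $\mathcal I(x)$ is the information about a local scale change $x$ that the jumps cannot remove.

**Theorem 4.3.** *Consider the basic model with $r\le1$, $N$ even and $\theta=1/2$, so that $n^*=N/2$. If $\varepsilon\sqrt{NK}\to\varepsilon_0\in[0,\infty)$ and $a\sqrt{NK}\to a_0\in(0,\infty)$, then*

$$\mathcal R\to2\Phi(-d/2),\qquad d^2=\min_{c\in\mathbb R}\int_0^1\mathcal I\Big(\frac{a_0\delta(u)-c}2\Big)du .$$

We have $\mathcal I(x)=0$ exactly when $|x|\kappa_r\le2\varepsilon_0$. Hence $d=0$ exactly when $a_0\le8\varepsilon_0/\kappa_r$, in agreement with (1.3).

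The optimal score is the residual of $x\zeta$ after projection on $\mathcal Q$. For $\varepsilon_0=0$ it is the squared return, as in realized variance. For $r=0$ and $0<2\varepsilon_0<|x|\kappa_0$, it is Huber's score: $x\zeta$ clipped to $[c_1,c_2]$, where

$$\mathbb E(x\zeta(Z)-c_2)_+=\mathbb E(c_1-x\zeta(Z))_+=2\varepsilon_0 .$$

As $|x|$ decreases to $2\varepsilon_0/\kappa_0$, this score, rescaled, approaches the counting score of Remark 4.1.

# Proofs

Below, $C$ is a constant that may change between lines. Constants and Landau symbols do not depend on $N$, $n^*$, the day, the block, $\sigma_{(1)}\in\Sigma$, $(g_i)$ or $(J_i)$.

## A Transport between Gaussian laws

**Proof of Proposition 2.1(i).** Take the source $(\varphi'')_-$, which is symmetric and supported on $[-1,1]$. Let $U>1$ have density proportional to $\varphi''$ on $(1,\infty)$. From $x$, move to $\pm U$ with probabilities $(1\pm x/U)/2$. Given $U$, the jump has mean zero, and its size is at most $1+U$. By symmetry of the source, the mass arrives with density $(\varphi'')_+$. This defines $\pi_*$.

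For $\psi\in C_c^\infty$ we have $\gamma(\psi)=\int\nabla_r\psi\,d\pi_*\le2[\psi]_r|\pi_*|$, so $\kappa_r<\infty$. Positivity is clear.

**Proof of (iii), and of (ii) for $r\le1$.** By (2.2), $\kappa_r$ is the minimal cost of transporting $(\varphi'')_-$ to $(\varphi'')_+$. Folding by $x\mapsto|x|$ does not increase distances, and a plan on the half-line can be reflected. So $\kappa_r$ is twice the minimal cost on $(0,\infty)$.

For $x<1<z$, the cost $(z-x)^r$ has mixed derivative $r(1-r)(z-x)^{r-2}\ge0$. For such costs the order-reversing coupling is minimal [7]. Since $\varphi''=-(x\varphi)'$, this coupling joins the two positive solutions of $x\varphi(x)=v$, with $v$ distributed as Lebesgue measure on $(0,\varphi(1))$. This proves the formula. It gives $\kappa_0=2\varphi(1)$ and $\kappa_1=2\int_0^\infty x\varphi(x)dx$.

Now split the symmetric optimal plan at a level $v_0>0$ into two parts of equal cost. Let $\pi_0$ be the part with $v\le v_0$. Let $\pi_1$ be the part with $v>v_0$, run backwards. Both sources are bounded with compact support, both costs equal $\kappa_r/2$, and $\mu_{\pi_0}-\mu_{\pi_1}=\varphi''$.

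**Proof of (ii) for $r>1$.** On the vector space $E$ of differences of effects, consider the seminorm

$$P(\mu)=\inf\{\max(|\pi_0|,|\pi_1|):\mu=\mu_{\pi_0}-\mu_{\pi_1}\}.$$

We must show that $\kappa_r\ge2P(\varphi'')$. By the Hahn–Banach theorem, there is a linear functional $\Lambda$ with $|\Lambda|\le P$ and $\Lambda(\varphi'')=P(\varphi'')$. Put $B^\pm=\sup_{|\pi|\le1}\pm\Lambda(\mu_\pi)$. Then $B^\pm\ge0$, $B^++B^-\le1$, and

$$-B^-|\pi|\le\Lambda(\mu_\pi)\le B^+|\pi|\quad\text{for every flow }\pi.\tag{A.1}$$

*Step 1: representing $\Lambda$.* Let $E_0$ consist of the bounded, compactly supported $f$ with $\int f=\int xf=0$. For $0\ne f\in E_0$, let $U_\pm$ be independent, with densities proportional to $f_\pm$. They have a common mean $\bar x$.

Move the mass $f_-$ by jumps $U_+-\bar x$, and the mass $f_+$ by jumps $U_--\bar x$. Both flows end in the same measure, so the difference of their effects is $f$. Thus $E_0\subset E$ and $P(f)\le2^r\int|x|^r|f|$. By duality in $L^1(|x|^rdx)$, there is a function $\psi_0$ with $|\psi_0(x)|\le2^r|x|^r$ and $\Lambda(f)=\int\psi_0f$ on $E_0$.

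Split $\pi_*$ according to whether $U\le M$. The effect of the first part lies in $E_0$. The cost of the second tends to zero as $M\to\infty$. Dominated convergence gives $\Lambda(\varphi'')=\int\psi_0\varphi''$.

*Step 2: smoothing.* Let $w\in C_c^\infty$ be an even probability density, and put $\psi=\psi_0*w$. Apply (A.1) to the flow with source $w(\cdot-x)$ whose jump is $y$ with probability $q$ and $-qy/(1-q)$ otherwise. Its effect is in $E_0$, and

$$\Lambda(\mu_\pi)=q\psi(x+y)+(1-q)\psi\Big(x-\frac{qy}{1-q}\Big)-\psi(x).$$

Divide by $q$ and let $q\to0$. The right side tends to $\nabla_r\psi(x,y)$, and $|\pi|/q\to|y|^r$ because $r>1$. Hence $b^\pm(\psi)\le B^\pm$. If $w$ is concentrated near zero, $\int\psi\varphi''$ is close to $P(\varphi'')$.

*Step 3: compact support.* Subtracting the tangent at zero changes neither $\nabla_r\psi$ nor $\int\psi\varphi''$. Afterwards $|\psi(x)|\le|x|^r$. Also $|\psi'(x)|\le2|x|^{r-1}$, because $x\psi'(x)=\nabla_r\psi(0,x)+\nabla_r\psi(x,-x)$.

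For $\eta>0$, choose an even $\chi\in C_c^\infty$ with $0\le\chi\le1$, $\chi=1$ on $[-1/\eta,1/\eta]$, and $|x\chi'|+|x^2\chi''|\le\eta$. A slowly varying function of $\log|x|$ will do. Given $x$ and $y\neq 0$, put $t=\max(|x|,|x+y|)$ and $\tilde\chi=\chi-\chi(t)$. Then $|\tilde\chi(z)|\le\eta\log(t/|z|)$ for $|z|\le t$. We claim that

$$|\nabla_r(\tilde\chi\psi)(x,y)|\le C\eta|y|^r.\tag{A.2}$$

If $|y|\ge t/4$, this follows from $|\tilde\chi\psi|\le C\eta t^r$ and $|(\tilde\chi\psi)'|\le C\eta t^{r-1}$ on $[-t,t]$. If $|y|<t/4$, the segment from $x$ to $x+y$ lies in $\{3t/4\le|z|\le t\}$. We then use

$$\nabla_r(\tilde\chi\psi)=\tilde\chi(x+y)\nabla_r\psi+\psi(x)\nabla_r\chi+y\psi'(x)\{\chi(x+y)-\chi(x)\}.$$

The right side is at most $C\eta(|y|^r+t^{r-2}y^2)\le C\eta|y|^r$ in absolute value. This proves (A.2).

Since $\nabla_r(\chi\psi)=\chi(t)\nabla_r\psi+\nabla_r(\tilde\chi\psi)$, we obtain $[\chi\psi]_r\le1/2+C\eta$. Finally, $\gamma(\chi\psi)\to\int\psi\varphi''$ as $\eta\to0$. Therefore $\kappa_r\ge2P(\varphi'')$. ∎

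We next turn flows into jumps. Let $X(t)=\int_0^t\nu\,dW$ with deterministic $\nu$, and suppose $X(t)$ has variance $A$. Let $\pi$ have source $p\le\varphi_A$. To *run $\pi$ at time $t$* means to add, with probability $(p/\varphi_A)(X(t))$, a jump drawn from $Q(X(t),\cdot)$. The law after the jump is $\varphi_A+\mu_\pi$, and the $r$th absolute moment of the jump is $|\pi|$. This construction does not need $p$ to have compact support.

We always run flows at an independent random time $\tau$ with a density, which the filtration reveals when it occurs. The compensator is then absolutely continuous in time. If the kernels have mean zero, the jump process is a martingale.

**Lemma A.1.** *For every $c>\kappa_r/2$ there is $\eta_0>0$ with the following property. Let $\nu_0,\nu_1$ be deterministic continuous functions on $[0,1]$ with $|\log\nu_j|\le\eta_0$, and put $\alpha=\sup|\log(\nu_1/\nu_0)|$. There are processes $J_0,J_1$, each consisting of at most one jump and each a martingale if $r>1$, such that $\mathbb E|J_j(1)|^r\le c\alpha$ and*

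$$\int_0^1\nu_0\,dW+J_0(1)\overset d=\int_0^1\nu_1\,dW+J_1(1).$$

**Proof.** Take $\pi_0,\pi_1$ from Proposition 2.1(ii), with costs at most $c'<c$. Let $\tau$ be uniform on $[1-\beta,1]$, with $\beta$ small, and condition on $\tau=t$. Put $A_j=\int_0^t\nu_j^2$ and $B_j=\int_t^1\nu_j^2$. Exchanging the indices for this $t$ if necessary, assume that $B=B_1-B_0\ge0$. Then $B\le C\alpha\beta$.

The derivative of $\varphi_{s^2}$ with respect to $\log s$ is $s^{-1}\varphi''(\cdot/s)$, the image of $\varphi''$ under dilation by $s$. Dilate $\pi_0$ and $\pi_1$, and integrate over $\log s$ between $\log\sqrt{A_0}$ and $\log\sqrt{A_1}$, exchanging the two flows if $A_1<A_0$. This yields flows $\Pi_0,\Pi_1$ with

$$\mu_{\Pi_0}-\mu_{\Pi_1}=\varphi_{A_1}-\varphi_{A_0},\qquad|\Pi_j|\le e^{r\eta_0}c'\alpha .$$

In the same way, $\pi_*$ yields a flow $\Pi$ with $\mu_\Pi=\varphi_{A_0+B}-\varphi_{A_0}$ and $|\Pi|\le C\alpha\beta$.

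Let $\Pi_0'$ be $\Pi_0$ with its starting point shifted by an independent $N(0,B)$ variable. It has effect $\mu_{\Pi_0}*\varphi_B$ and the same cost. Its kernels have mean zero if $r>1$. Then

$$\varphi_{A_0}+\mu_\Pi+\mu_{\Pi_0'}=(\varphi_{A_1}+\mu_{\Pi_1})*\varphi_B.\tag{A.3}$$

For small $\beta$ and $\eta_0$, we have $A_j\in[1/2,2]$ and $B\le1/4$. The sources of $\Pi,\Pi_0,\Pi_1$ are at most $C\alpha\varphi_{1/4}$, so that of $\Pi_0'$ is at most $C\alpha\varphi_{1/4+B}$. All of them are therefore at most $C\alpha\varphi_{A_j}$. As $\alpha\le2\eta_0$, for small $\eta_0$ we may run $\Pi+\Pi_0'$ in process $0$ and $\Pi_1$ in process $1$.

Convolving (A.3) with $\varphi_{B_0}$ shows that the terminal laws agree. Both costs are at most $(e^{r\eta_0}c'+C\beta)\alpha$. This is at most $c\alpha$ for small $\beta$ and $\eta_0$. ∎

## B Proofs of the results of Section 4

### B.1 Proof of Theorem 4.1 (imitation of a break)

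Rescale each $I_k$ to $[0,1]$, and measure returns in units of $\nu_{ik}/\sqrt K$. In these units, (3.2) says that the expected cost is at most $\varepsilon$. By uniform continuity, the rescaled volatilities tend to one uniformly. We use independent constructions on different intervals, so it suffices to match the law of each return.

(i) Take $g_i=0$ in both models. The log volatilities of the two models differ by at most $a/4$, both before and after $n^*$. Choose $c>\kappa_r/2$ with $c(1-\eta)<\kappa_r/2$, and apply Lemma A.1 in the units of the model without a break. Both costs are at most

$$\frac{ca}4\le\frac{2c(1-\eta)}{\kappa_r}\,\varepsilon .$$

The factor in front of $\varepsilon$ is a constant below one. For large $K$, it absorbs the ratio of the units of the two models, which tends to one. For $r=1$, replace each jump by a linear movement of the same size between $\tau$ and the end of the interval. This changes neither the return nor the total variation.

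(ii) In the model without a break, take the pattern $\sigma_{(1)}$ and $g_i=-a/2$. Its rescaled variance $v$ on an interval falls short of the required variance by some $B\in[0,Ca]$. Let $\tau$ be uniform on $[1/2,3/2]$, and do nothing if $\tau>1$. Otherwise, let $A$ be the variance accumulated up to $\tau$. Run the flow with effect $2(\varphi_{A+B}-\varphi_A)$ built from dilations of $\pi_*$. Its source is at most $Ca\varphi_A$. The terminal law is

$$\tfrac12\varphi_v+\tfrac12\{\varphi_v+2(\varphi_{v+B}-\varphi_v)\}=\varphi_{v+B},$$

as required. The hazard rate of $\tau$ is at most $2$ on $[0,1]$. The probability of a jump at $\tau$ is at most $Ca$, and the jump has mean zero and a bounded $r$th moment. In the original units,

$$\int|x|^rF_{i,t}(dx)\le CaK^{1-r/2}\nu_{ik}^r,$$

where $C$ depends only on $r$ once $K$ is large. This gives (3.3) for $a\le\varepsilon/C$. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.1 (behavior of the statistic)

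Let $\xi_{ik}$ be the increment of $J_i$ over $I_k$, multiplied by $\sqrt K/\nu_{ik}$. Let $Z_{ik}$ be the increment of $W_i$, multiplied by $\sqrt K$.

**Lemma B.1.** *Let $f$ be a Schwartz function. Let $c\in[0,4]$ be measurable with respect to $\mathcal F_i((k-1)/K)$, and let $X$ be measurable with respect to $\mathcal F_i((k-1)/K)\vee\sigma(V_i,W_i)$. Then $h=f(X+c\xi_{ik})-f(X)$ satisfies*

$$-b^-(f)c^r\varepsilon\le\mathbb E_{ik}h\le b^+(f)c^r\varepsilon,\qquad\mathbb E_{ik}|h|^{\max(r,1)}+\mathbb E_{ik}h^2\le C\varepsilon .$$

**Proof.** For $r\le1$, subadditivity gives $\mathbb E_{ik}|\xi_{ik}|^r\le\varepsilon$. The claims follow because $h$ is bounded and $|h|\le[f]_r|c\xi_{ik}|^r$.

For $r>1$, let $\xi(t)$, $t\in I_k$, be the running version of $\xi_{ik}$. Since $[\xi]^{r/2}\le\sum|\Delta\xi|^r$, the Burkholder–Davis–Gundy inequality gives $\mathbb E_{ik}\sup|\xi|^r\le C\varepsilon$. This proves the moment bounds.

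For bounded $F$, the martingale in condition 3 of Assumption 3.1 is continuous, and hence orthogonal to $\xi$. Therefore

$$\mathbb E[\mathbb I_A\,F(V_i,W_i)\{\xi(t)-\xi(s)\}]=0,\qquad s<t,\ A\in\mathcal F_i(s).$$

So $\xi$ remains a martingale when $\sigma(V_i,W_i)$ is added to the filtration. It remains purely discontinuous, because its quadratic variation is unchanged. In the enlarged filtration $X$ is known initially, and Itô's formula gives

$$\mathbb E_{ik}h=\mathbb E_{ik}\sum_{t\in I_k}\nabla_rf\big(X+c\xi(t-),\,c\Delta\xi(t)\big).$$

Now apply (3.2). ∎

In the next two lemmas, window $j$ may use its own $\psi_j\in C_c^\infty$, with $\gamma_j=\gamma(\psi_j)\ne0$. Let $T^0_{ij}$ be the statistic computed from (3.1) with $J_i=0$ and with $\sigma_i=\sigma_{(1)}$ on all days. By scale invariance, it is a fixed function of $(V_i,W_i)$, and hence stationary in $i$.

**Lemma B.2.** *We have*

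$$T_{ij}=T^0_{ij}+U_{ij}-U_{i1}+\varrho_{ij},\qquad U_{ij}=a\bar\delta_j\mathbb I\{i>n^*\}+b_{ij}+M_{ij}.$$

*Here $\mathbb E|\varrho_{ij}|=o(a+\varepsilon)$, the $M_{ij}$ are martingale differences in $i$ with $\mathbb EM_{ij}^2\le C\varepsilon/K$, and*

$$-(1+o(1))\,b^-(\psi_j)\,\varepsilon\le\gamma_jb_{ij}\le(1+o(1))\,b^+(\psi_j)\,\varepsilon ,$$

*with a deterministic $o(1)$. Moreover, $\mathbb E|T^0_{ij}|^4\le C$.*

**Proof.** Call an event *negligible* if its probability is $O(K^{-q})$ for every $q$. Fix a day $i$ and an index $l$, and write $\psi,\gamma$ for the choices in its window.

*Step 1: localization.* The blocks $\mathcal B_{l-1}\cup\mathcal B_l$ cover a time interval of length at most $2K^{-1/3}$. By Kolmogorov's continuity criterion, the oscillation of $V_i$ on it has $L^p$ norm $O(K^{-H/3})$ for every $p$. Let $\bar V$ be $V_i-V_i(u_l)$, clipped at $\pm K^{-H/6}$. The clipping is active only on a negligible event.

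Put $\bar\nu=e^{\bar V}\sigma_i/\sigma_i(u_l)$, which is $1+o(1)$ uniformly. For $k$ in the two blocks, define

$$x_k=\sqrt K\int_{I_k}\bar\nu\,dW_i,\qquad y_k=x_k+\bar\nu\Big(\frac{k-1}K\Big)\xi_{ik}.$$

Define $x_k^0$ like $x_k$, with $\sigma_{(1)}$ in place of $\sigma_i$. The Itô isometry and the continuity of $\delta$ give

$$\mathbb E_{ik}(x_k-Z_{ik})^2=o(1),\qquad\mathbb E|x_k-x_k^0|=o(a).\tag{B.1}$$

The first bound also holds for $x^0_k$.

Write $s(z)$ and $L(z)$ for the quantities (4.1) computed from a vector $z$. Outside a negligible event, scale equivariance gives $L_{il}=\log\nu_i(u_l)+L(y)$. So $L_{il}$ differs from its counterpart in $T^0$ by

$$a\delta(u_l)\mathbb I\{i>n^*\}+L(y)-L(x^0).\tag{B.2}$$

*Step 2: regular vectors.* Let $f_0(t)=e^{-t^2/2}$. Call $z$ *regular* if

$$\Big|\frac1m\sum_{k\in\mathcal B}f(z_k/s)-\mathbb Ef(Z/s)\Big|\le\eta_K$$

for both blocks $\mathcal B$, all $s\in[1/2,2]$, and each of the functions $f(t)=f_0(t)$, $tf_0'(t)$, $t\psi'(t)$.

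For $z=x^0,x,y$, the conditional mean of $f(z_k/s)$ is $\mathbb Ef(Z/s)+o(1)$, by (B.1) and Lemma B.1. By Azuma's inequality, the martingale part of the average exceeds $m^{-1/4}$ with probability at most $2e^{-\sqrt m/C}$. The averages are uniformly Lipschitz in $s$, so a grid of $m$ values of $s$ suffices. Hence there is $\eta_K\to0$ such that all three vectors are regular outside a negligible event.

Put

$$G_z(s)=\frac1m\sum_{k\in\mathcal B_{l-1}}f_0(z_k/s),\qquad\Psi_z(\ell)=\ell+\frac1{\gamma m}\sum_{k\in\mathcal B_l}\psi(z_ke^{-\ell}),$$

so that $L(z)=\Psi_z(\log s(z))$. For regular $z$ and large $K$, we have $G_z'\ge1/C$ on $[1/2,2]$. Since $\mathbb Ef_0(Z)=2^{-1/2}$, the pilot exists and $\log s(z)=O(\eta_K)$. Since $\gamma=\mathbb E[Z\psi'(Z)]$, we also have $\Psi_z'(\ell)=O(\eta_K)$ for $\ell=O(\eta_K)$.

For two regular vectors $z,z'$, the mean value theorem, applied to $G_z$ and then to $\Psi_z$, gives

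$$\Big|L(z')-L(z)-\frac1{\gamma m}\sum_{k\in\mathcal B_l}\Big\{\psi\Big(\frac{z_k'}{s(z')}\Big)-\psi\Big(\frac{z_k}{s(z')}\Big)\Big\}\Big|\le C\eta_K\sup_{[1/2,2]}|G_{z'}-G_z| .\tag{B.3}$$

*Step 3: effect of the break.* If $x$ and $x^0$ are regular, (B.3) gives $|L(x)-L(x^0)|\le Cm^{-1}\sum_k|x_k-x_k^0|$. By (B.1), this bound has expectation $o(a)$.

*Step 4: effect of the jumps.* We have

$$\sup_{[1/2,2]}|G_y-G_x|\le|G_y(1)-G_x(1)|+\int_{1/2}^2|G_y'(s)-G_x'(s)|\,ds .$$

Each difference on the right is an average of terms covered by Lemma B.1. For $r\le1$, its expected absolute value is $O(\varepsilon)$. For $r>1$, splitting into conditional means and martingale differences gives $O(\varepsilon+\sqrt{\varepsilon/m})$. This is again $O(\varepsilon)$, because $m\varepsilon\to\infty$. So for $(z,z')=(x,y)$, the right side of (B.3) has expectation $o(\varepsilon)$.

Let $\bar s=s(y)$ if the pilot exists and $|\log s(y)|\le C\eta_K$, and let $\bar s=1$ otherwise. It is known at the start of block $\mathcal B_l$. Lemma B.1 applies to $h_k=\psi(y_k/\bar s)-\psi(x_k/\bar s)$, $k\in\mathcal B_l$, with $c=1+o(1)$.

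Define $\gamma_jb_{ij}$ as the average of $\mathbb E_{ik}h_k$ over the blocks of window $j$. Define $\gamma_jM_{ij}$ as the corresponding average of $h_k-\mathbb E_{ik}h_k$. Each average has $(1+o(1))K/D$ terms, so $b_{ij}$ and $M_{ij}$ have the stated properties.

*Step 5: conclusion.* Average (B.2) over each window. The average of $\delta(u_l)$ tends to $\bar\delta_j$. Outside a negligible event, the contrasts defining $T_{ij}$ and $T^0_{ij}$ are at most $C+2\sup|V_i|\le K$ in absolute value, so they are not clipped. On the exceptional event, all terms of the expansion are $O(K)$, which contributes $o(\varepsilon)$ to $\mathbb E|\varrho_{ij}|$. The same bounds give $\mathbb E|T^0_{ij}|^4\le C$. ∎

**Lemma B.3.** *In the basic model,*

$$T^0_{ij}=c_j+A_{ij}-A_{i1}+A'_{ij}+\varrho'_{ij}.$$

*Here $c_j$ is deterministic, and $A_{ij}$ is the average of $\{\psi_j(Z_{ik})-\mathbb E\psi_j(Z)\}/\gamma_j$ over the blocks of window $j$. The $A'_{ij}$ are centered, independent over days and of variance $o(1/K)$, and $\mathbb E|\varrho'_{ij}|=o(\varepsilon)$.*

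**Proof.** The $x_k^0$ are now independent normal variables. Let $s_l=1+o(1)$ solve $\mathbb EG_{x^0}(s_l)=2^{-1/2}$. If $x^0$ is regular, Step 2 above gives

$$|L(x^0)-\Psi_{x^0}(\log s_l)|\le o(1)\,|G_{x^0}(s_l)-\mathbb EG_{x^0}(s_l)| .$$

The right side has second moment $o(1/m)$. By (B.1) and independence,

$$\Psi_{x^0}(\log s_l)-\frac1{\gamma m}\sum_{k\in\mathcal B_l}\psi(Z_{ik})$$

has variance $o(1/m)$. Set the first error to zero when $x^0$ is not regular, and add the second. The resulting variables are 1-dependent in $l$. Their average over the $\asymp K/m$ blocks of a window thus has variance $o(1/K)$. Their means are the same on all days and go into $c_j$. The negligible event is handled as in Step 5. ∎

**Proof of Theorem 4.2.** Insert Lemma B.2 into $\Delta_{nj}$. The terms $U_{i1}$ do not depend on $j$, so they do not affect $\operatorname{osc}_j$.

The break contributes $w_na\bar\delta_j$, where

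$$w_n=\min\Big(\frac{n^*}n,\frac{N-n^*}{N-n}\Big)\le1,\qquad w_{n^*}=1 .$$

All $b_{ij}$ lie in one interval of length $(2+o(1))\varepsilon/\gamma$. Their contribution to $\Delta_{nj}$ is therefore at most $(2+o(1))\varepsilon/\gamma$ in absolute value, and its oscillation is at most $(4+o(1))\varepsilon/\gamma$.

The remainders contribute at most $(\theta N)^{-1}\sum_i|\varrho_{ij}|=o_P(a+\varepsilon)$. By Doob's inequality, the $M_{ij}$ contribute $O_P(\sqrt{\varepsilon/(NK)})$, uniformly in $n$. This is $O_P(e_{N,K})$; in case (c), take $N_0(K)\ge K^3$.

It remains to bound the centered partial sums of $T^0_{ij}$, uniformly in $n$. In case (a), use Lemma B.3 and Kolmogorov's inequality. In case (b), use Rio's maximal inequality [18, Theorem 3.1]. For a centered stationary sequence $(X_i)$, it implies

$$\mathbb E\max_{n\le N}\Big(\sum_{i\le n}X_i\Big)^2\le CN\,(\mathbb EX_1^4)^{1/2}\Big(1+\sum_{n\ge1}\alpha_n^{1/2}\Big).$$

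In case (c), the sequence $T_{ij}^0$ is bounded and ergodic for fixed $K$. Hence

$$N^{-1}\,\mathbb E\max_{n\le N}\Big|\sum_{i\le n}(T^0_{ij}-\mathbb ET^0_{ij})\Big|\le K^{-2}$$

for all large $N$. Since $\operatorname{osc}_j$ is a seminorm, (4.2) follows. ∎

**Proof of Corollary 4.1.** Under the sufficient conditions, choose $\psi$ and $D$ such that $\liminf a\omega_D/\varepsilon>8/\gamma$. By (4.2), both error probabilities of the test $\{\widehat S>a\omega_D/2\}$ tend to zero uniformly.

If $\liminf a/a^*<1$, Theorem 4.1(i) gives $\mathcal R=1$ along a subsequence. If $a\sqrt{NK}$ is bounded along a subsequence, take $J_i=0$ and $g_i=0$ under both hypotheses. The Kullback–Leibler divergence of the two Gaussian laws is at most $CNKa^2$, so $\mathcal R$ stays away from zero. The last claim follows by letting $\lambda$ be arbitrary. ∎

### B.3 Proof of Theorem 4.3 (exact risk)

Put $n=NK$. For centered $q$ we have $\|q\varphi\|_r\le C\|q\|$. Hence $\sqrt{\mathcal I(x)}\ge(|x|\kappa_r-2\varepsilon_0)/C$, and the minimum over $c$ is attained. The function $\sqrt{\mathcal I}$ is Lipschitz.

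*Lower bound.* Let $c$ be a minimizer, and put $x(u)=(a_0\delta(u)-c)/2$. Under $H_0$, take the pattern $\sigma e^{a\delta/2}$ and $g_i=0$. Under $H_A$, take $\sigma_{(1)}=\sigma$, with $g_i=c/(2\sqrt n)$ for $i\le N/2$ and $g_i=-c/(2\sqrt n)$ otherwise. The log volatilities then differ by $\pm(x(u)+o(1))/\sqrt n$. Here and below, the upper sign refers to the second half of the sample.

Fix $\eta>0$. We can choose a step function $u\mapsto q_u$ such that

$$\|x(u)\zeta-q_u\|\le\sqrt{\mathcal I(x(u))}+\eta ,$$

where each $q_u$ is centered, bounded and compactly supported, with $\|q_u\varphi\|_r<2\varepsilon_0$. To do so, shrink the projections on $\mathcal Q$ slightly and approximate them in $L^2(\varphi)$. If $\varepsilon_0=0$, take $q_u=0$.

Scale each return so that its diffusive variance under $H_0$ is one, and put $u=k/K$. Let $\tau$ be uniform on the last fraction $\beta$ of $I_k$. At $\tau$, run a flow of minimal cost with effect $\pm q_u\varphi/(2\sqrt n)$ under $H_0$, and one with the opposite effect under $H_A$. For large $K$, the sources are below the Gaussian densities. By (2.2), the cost is $\|q_u\varphi\|_r/(2\sqrt n)$, so (3.2) holds for large $K$.

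The remaining diffusion replaces $q_u\varphi$ by a mixture of the functions $(q_u\varphi)*\varphi_B$ with $B\le2\beta$. After division by $\varphi$, these functions are uniformly bounded. They lie within $\eta$ of $q_u$ in $L^2(\varphi)$ if $\beta$ is small.

The returns are thus independent, with densities $\varphi(1+n^{-1/2}f_{ik})$ under $H_0$ and $\varphi(1+n^{-1/2}f'_{ik})$ under $H_A$. The functions $f_{ik},f'_{ik}$ are bounded in $L^3(\varphi)$, and

$$\|f'_{ik}-f_{ik}\|\le\sqrt{\mathcal I(x(k/K))}+2\eta+o(1).$$

Consider any subsequence along which $n^{-1}\sum_{i,k}\|f'_{ik}-f_{ik}\|^2\to\tilde d^{\,2}$. Then $\tilde d\le d+2\eta$. A Taylor expansion and Lyapunov's theorem show that the log likelihood ratio converges to $N(-\tilde d^{\,2}/2,\tilde d^{\,2})$ under $H_0$. By the Neyman–Pearson lemma, the least sum of error probabilities tends to $2\Phi(-\tilde d/2)$. Letting $\eta\to0$ gives $\liminf\mathcal R\ge2\Phi(-d/2)$.

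*Upper bound.* We may assume $d>0$. Let $q_x$ be the projection of $x\zeta$ on $\mathcal Q$, and put $\psi^x=x\zeta-q_x$. Then $\psi^x$ is centered, and

$$\mathcal I(x)=\|\psi^x\|^2,\qquad\mathcal I'(x)=2\langle\psi^x,\zeta\rangle,\qquad\sup_{q\in\mathcal Q}\langle\psi^x,q\rangle=\langle\psi^x,q_x\rangle .$$

For a mollifier $w$ and $z\ne z'$, the function $q$ defined by

$$q\varphi=2\varepsilon_0\,\frac{w(\cdot-z)-w(\cdot-z')}{|z-z'|^r}$$

belongs to $\mathcal Q$. Letting $w$ concentrate shows that $\psi^x$ has a version with $2\varepsilon_0[\psi^x]_r\le\langle\psi^x,q_x\rangle$. We read the left side as zero if $\varepsilon_0=0$. Consequently,

$$x\langle\psi^x,\zeta\rangle-2\varepsilon_0[\psi^x]_r\ge\mathcal I(x).\tag{B.4}$$

Let $x_j=(a_0\bar\delta_j-c)/2$, where $c$ now minimizes $d_D^2=D^{-1}\sum_j\mathcal I(x_j)$. Then $d_D\to d$ as $D\to\infty$. By the first-order condition, the numbers $\gamma_j=\langle\psi^{x_j},\zeta\rangle$ sum to zero.

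If $\gamma_j=0$, then $\psi^{x_j}=0$ by (B.4). Such a window receives weight zero, may use any admissible score, and is omitted from the sums below. For the other windows, approximate $\psi^{x_j}$ in $L^2(\varphi)$, up to a constant, by $\psi_j\in C_c^\infty$. If $\varepsilon_0>0$, use the approximation described after (2.2), which does not increase the seminorm. Multiply by a factor close to one, so that $\gamma(\psi_j)=\gamma_j$ exactly.

Consider

$$S=\frac{\sqrt n}{2D}\sum_j\gamma_j\Delta_{N/2,j}.$$

By Lemmas B.2 and B.3 and the identity $\sum_j\gamma_j=0$,

$$S=G+\mu\,\mathbb I\{H_A\}+b+o_P(1),\qquad\mu=\frac1D\sum_j\gamma_jx_j,\qquad|b|\le\frac{\varepsilon_0}D\sum_j[\psi_j]_r+o(1).$$

Here $G$ is a weighted sum of the bounded independent variables $\psi_j(Z_{ik})-\mathbb E\psi_j(Z)$. Its law does not depend on the unknown quantities, and it converges to $N(0,v)$ with $v=D^{-1}\sum_j\operatorname{Var}\psi_j(Z)$.

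The approximations can be chosen so that $v$ is arbitrarily close to $d_D^2$. By (B.4), they can also be chosen so that $\mu-2\varepsilon_0D^{-1}\sum_j[\psi_j]_r$ is at least $d_D^2$, up to an arbitrarily small error. The limiting sum of the error probabilities of the test $\{S>\mu/2\}$ is then at most $2\Phi(-d_D/2)$, up to an arbitrarily small error. Letting $D\to\infty$ completes the proof. ∎
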